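\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Entropy-Based Regret for Stage-Wise Constrained Contextual Bandits via Gaussian Factorization}
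\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a stage-wise constraint, a contextual bandit must keep its expected cost below a threshold at every round and every context. Hu, Simchi-Levi and Azizan obtained $\widetilde O(\sqrt T)$ regret for convex cost classes of polylogarithmic covering entropy. We determine the optimal regret due to cost learning over convex classes of entropy $u^{-p}$, for every $p>0$. It is $T^{(1+2p)/(2+2p)}$ for $p\le1/2$ and $T^{1/(2-p)}$ for $1/2\le p<1$, up to logarithms, and $T/(\log T)^{1/p}$ for $p\ge1$. The upper and lower bounds also match in the entropy constant and the safety gap. The reward class is general and is fitted only $O(\log T)$ times. If a polynomially small fraction of contexts may be left uncertified, the transition at $p=1/2$ disappears. The main tool is a factorization of the cost class with controlled Gaussian widths at all scales.
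\end{abstract}

\section{Introduction}
When a treatment or a recommendation can cause harm, a learner has to limit the risk of each decision before it knows what that risk is. Stage-wise constraints formalize this requirement. They have been analyzed for linear models \citep{amani,pac21} and, through the eluder dimension, for nonlinear ones \citep{pac24,dragazis}.

\citet{hu} showed that covering entropy is enough when the cost class is convex. Their Theorem~1 assumes that the entropy at scale $u$ is polylogarithmic in $1/u$. This excludes H\"older and Sobolev balls of finite smoothness, whose entropy is a power of $1/u$. Their argument can be run for such classes, but it approximates the class by one linear space and pays for both the dimension and the approximation error. The resulting bound is trivial once the entropy reaches $u^{-2/3}$. We therefore ask:
\begin{center}\itshape
What is the best regret that the covering entropy of a convex cost class\\ can guarantee under stage-wise feasibility?
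\end{center}

\paragraph{Our contribution.}
We answer this question for every entropy bound $H(u)=Du^{-p}$. Let $\Delta$ be the safety gap. For $p<1$, the optimal cost term is $\min\{T,Tu_T/\Delta\}$ up to logarithms, where
\begin{equation}\label{eq:critical}
Tu_T^2=H(u_T)^{\kappa},\qquad \kappa=\max\Bigl\{2,\frac1{1-p}\Bigr\}.
\end{equation}
For $p\ge1$, only a logarithmic saving over linear regret is possible, and we find its order. In the polylogarithmic setting of \citet{hu}, the same algorithm removes a factor $\log T$ from the reward term and replaces the cost oracle's error by $\log(T/\delta)$. We also show that for $p<1/2$, certifying all contexts is polynomially more expensive than certifying all but a $T^{-O(1)}$ fraction.

The main step represents every difference of two costs as an inner product. The features have small Gaussian width, and the Gaussian widths of the coefficient tails decay at a rate set by the entropy. This yields confidence bands of nearly optimal cumulative width for fixed designs. A layered elimination rule lets us use them while exploring safely.

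\paragraph{Paper structure.}
Table~\ref{tab} lists the rates, and Appendix~\ref{app:related} discusses earlier work and the ideas we borrow. Sections~\ref{sec:setup} and~\ref{sec:alg} give the model and the algorithm. Section~\ref{sec:main} states the upper and lower bounds, and Section~\ref{sec:ext} treats the relaxed constraint. Appendices~\ref{app:tools}--\ref{app:ext} contain the proofs.

\begin{table}[t]
\caption{Cost term of the regret for convex classes of entropy $O(u^{-p})$ and fixed $\Delta$. Logarithms are suppressed for $p<1$. The first row is our evaluation of the method of \citet{hu} outside its stated assumptions (Appendix~\ref{app:related}).}\label{tab}
\centering\small\smallskip
\begin{tabular}{lcccc}
\toprule
& $p\le\frac12$ & $\frac12\le p<\frac23$ & $\frac23\le p<1$ & $p\ge1$\\
\midrule
\citet{hu}, Corollary 1 & $T^{\frac12+\frac p{2-p}}$ & $T^{\frac12+\frac p{2-p}}$ & $T$ & $T$\\
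This work, upper and lower bound & $T^{\frac{1+2p}{2+2p}}$ & $T^{\frac1{2-p}}$ & $T^{\frac1{2-p}}$ & $T/(\log T)^{1/p}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}\label{sec:setup}
\paragraph{Notation.}
We write $\cZ=\cX\times\cA$, and $h(x,q)=\sum_aq(a)h(x,a)$ for a distribution $q$ on $\cA$. For a policy, $h(x,\pi)=h(x,\pi(\cdot\mid x))$. Covering numbers $\cN(\cdot,u)$ refer to the uniform norm, with centers in the class. The Euclidean norm is $|\cdot|$. For bounded $S\subset\RR^M$ and a standard Gaussian vector $\xi$, put
\[
\rad(S)=\sup_{s\in S}|s|,\qquad \gamma(S)=\Bigl(\EE\sup_{s\in S}\ip s\xi^2\Bigr)^{1/2}.
\]
We call $\gamma(S)$ the Gaussian width. The set $S_{>m}$ is obtained by setting the first $m$ coordinates to zero. The symbols $C$ and $\lesssim$ stand for absolute constants, while $C_p$, $c_p$ and $\lesssim_p$ may depend on $p$. Throughout, $T\ge2$, $\delta\in(0,1)$ and $\ell_T=\log(eT/\delta)$.

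\subsection{Contextual Bandits with Stage-wise Constraints}
We use the finite-action model of \citet{hu}, with $|\cA|=K$. Contexts $X_t$ are i.i.d.\ from an unknown law $Q_x$. The learner fixes a policy $\pi_t$ from the past, draws $A_t\sim\pi_t(\cdot\mid X_t)$, and sees a reward $R_t\in[0,1]$ and a cost $Y_t\in[0,1]$. Given the past and $Z_t=(X_t,A_t)$, their means are $f^*(Z_t)$ and $c^*(Z_t)$. Here $f^*\in\cF$ and $c^*\in\cC$ for known classes $\cF,\cC\subseteq[0,1]^\cZ$. The noise is otherwise arbitrary.

Given $\tau\in(0,1)$, a policy is \emph{feasible} if $c^*(x,\pi)\le\tau$ for all $x\in\cX$. A run is feasible if $\pi_1,\dots,\pi_T$ are. Let $\pi^*$ maximize $f^*(x,\cdot)$ under this constraint at each $x$, and set
\[
\Reg(T)=\sum_{t=1}^T\EE_{X\sim Q_x}\bigl[f^*(X,\pi^*)-f^*(X,\pi_t)\bigr].
\]
As in that paper, suprema and maximizers are assumed measurable, with fixed tie-breaking.

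\begin{assumption}\label{a:safe}
A known action $a_0$ has known cost $c^*(x,a_0)=c_0<\tau$ at all contexts. We put $\Delta=\tau-c_0$.
\end{assumption}

\subsection{Function Classes and Offline Regression}
\begin{assumption}\label{a:reward}
An offline oracle maps the first $t-1$ reward observations to $\hat f\in\cF$. Under any adaptive sampling rule and for any $\rho\in(0,1)$, it satisfies $\sum_{i<t}(\hat f-f^*)^2(Z_i)\le\mathcal E_{\rm off}(\cF,t,\rho)$ with probability at least $1-\rho$. This bound is known and nondecreasing in $t$.
\end{assumption}
For any fixed $\nu>0$, define the reward complexity
\[
\Gamma_T=1+2\mathcal E_{\rm off}\Bigl(\cF,T,\frac\delta{4T}\Bigr)+2\log\frac{4T\cN(\cF,\nu)}\delta+6T\nu .
\]
For $\nu=1/(6T)$, this is the quantity $\bar H_T$ of \citet{hu}, up to an additive $1/T$.

\begin{assumption}\label{a:cost}
The class $\cC$ is convex, and $\log\cN(\cC,u)\le H(u):=Du^{-p}$ for $0<u\le1$, with known $D\ge1$ and $p>0$.
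\end{assumption}

\section{Algorithm Design}\label{sec:alg}
Our algorithm, Layered Band Elimination (LBE), accesses the cost class only through a confidence band.

\subsection{Cost Confidence Bands}
\begin{definition}\label{def:band}
A \emph{band} assigns to each design $z_{1:n}\in\cZ^n$, $0\le n<T$, a width $w(\cdot\mid z_{1:n}):\cZ\to[0,1]$. Given also labels $y_{1:n}$, it returns an estimate $\hat c:\cZ\to[0,1]$. It has \emph{level} $\rho$ and \emph{budget} $\Lambda$ if the following hold.
\begin{enumerate}
\item[(i)] For each fixed design, each $c^*\in\cC$, and independent $y_i\sim\mathrm{Ber}(c^*(z_i))$, with probability at least $1-\rho$ we have $|\hat c(z)-c^*(z)|\le w(z\mid z_{1:n})$ for all $z\in\cZ$.
\item[(ii)] Every sequence $z_1,\dots,z_T$ satisfies $\sum_{t\le T}w(z_t\mid z_{1:t-1})^2\le\Lambda$.
\end{enumerate}
\end{definition}
The width does not depend on the labels. Our bands retain the models $c\in\cC$ whose residual vector $(y_i-c(z_i))_i$ has small inner product with each of a family of test vectors. The estimate $\hat c$ is the pointwise supremum of the retained models. Appendix~\ref{app:cost} specifies the tests.

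\subsection{Layered Safe Elimination}
Fix a band of level $\rho=\delta/(4T^2)$ and budget $\Lambda$, and put $\bar\Lambda=\Lambda+\log(1/\rho)$. Epoch $k\ge1$ consists of the rounds $n_k\le t<2n_k$ with $t\le T$, where $n_k=2^{k-1}$. Define
\[
\varepsilon_k=8\sqrt{K\Gamma_T/n_k},\qquad
L_k=\max\{0,\lfloor\log_4(n_k/\bar\Lambda)\rfloor\},\qquad
\lambda_l=\frac\Delta{\Delta+2^{1-l}} .
\]

\paragraph{Algorithm 1 (LBE).}
At the start of epoch $k$, fit $\hat f_k$ to all past rewards, with $\hat f_1\in\cF$ arbitrary. Open $L_k$ empty datasets, called layers. In each round of the epoch:
\begin{enumerate}
\item Let $(\hat c_j,w_j)$ be the band computed from layer $j$, for $1\le j\le L_k$. Algorithm~2 then defines the policy $\pi_t(\cdot\mid x)$ and a depth $l_t(x)$.
\item Play $A_t\sim\pi_t(\cdot\mid X_t)$, observe $R_t,Y_t$, and draw a bit $y_t\sim\mathrm{Ber}(Y_t)$.
\item If $l_t(X_t)$ is defined and less than $L_k$, append $(Z_t,y_t)$ to layer $l_t(X_t)+1$.
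\end{enumerate}

\paragraph{Algorithm 2 (decision at a context $x$).}
Start with $l=0$ and the set $\cQ_0$ of all distributions on $\cA$.
\begin{enumerate}
\item If $l=L_k$, choose any $q^{\rm w}\in\cQ_l$ and go to step 4.
\item Let $q^{\rm w}$ maximize $w_{l+1}(x,\cdot)$ over $\cQ_l$. If $w_{l+1}(x,q^{\rm w})>2^{-l-1}$, go to step 4.
\item Put $\cQ'=\{q\in\cQ_l:\hat c_{l+1}(x,q)\le\tau+2^{-l-1}\}$. If $\cQ'$ is empty, return the point mass $\delta_{a_0}$ with undefined depth. Otherwise set
\[
\cQ_{l+1}=\Bigl\{q\in\cQ':\hat f_k(x,q)\ge\max_{q'\in\cQ'}\hat f_k(x,q')-\varepsilon_k-(1-\lambda_{l+1})\Bigr\},
\]
increase $l$ by one, and go to step 1.
\item For each action $a$, let $q^a$ maximize $q(a)$ over $\cQ_l$. Return the depth $l$ and the distribution
\begin{equation}\label{eq:policy}
(1-\lambda_l)\delta_{a_0}+\frac{\lambda_l}2\Bigl(q^{\rm w}+\frac1K\sum_{a\in\cA}q^a\Bigr).
\end{equation}
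\end{enumerate}
The distribution $q^{\rm w}$ explores costs, and the distributions $q^a$ explore rewards. The mass on $a_0$ pays for any excess cost. Given the band values at $x$, each optimization is a linear program in $K$ variables.

\section{Theoretical Guarantees}\label{sec:main}
Define
\[
\cR_p(T)=\begin{cases}
D^{\frac1{1+p}}\,T^{\frac{1+2p}{2+2p}},&0<p\le1/2,\\
(DT)^{\frac1{2-p}},&1/2\le p<1,\\
T\,(D/\log T)^{1/p},&p\ge1,
\end{cases}
\qquad u_T=\frac{\cR_p(T)}T .
\]
For $p<1$, this $u_T$ solves \eqref{eq:critical}. Moreover $Tu_T^2\ge1$, and hence $H(u_T)\ge1$.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a:safe} and~\ref{a:reward} hold. In each case below there is a band for which, with probability at least $1-\delta$, the run of LBE is feasible and
\[
\Reg(T)\le C\sqrt{KT\Gamma_T}+\frac{\cW_T}\Delta .
\]
\begin{enumerate}
\item[(a)] Under Assumption~\ref{a:cost} with $p<1$, $\ \cW_T=C_p\,\ell_T^{9/2}\,\cR_p(T)$.
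\item[(b)] Under Assumption~\ref{a:cost} with $p\ge1$, $\ \cW_T=C\bigl(\cR_p(T)+T^{3/4}\ell_T^{3/2}\bigr)$.
\item[(c)] If one linear space of dimension $m\ge1$ approximates every element of $\cC-\cC$ uniformly within $T^{-1/2}$, then $\cW_T=C\sqrt{Tm(m+\ell_T)\log T}$.
\end{enumerate}
\end{theorem}

Case (c) covers the setting of \citet[Theorem~1]{hu}. They show that convexity and entropy $O(\log^s(e/u))$, $s\ge1$, give $m=O(\log^{s-1}T)$. For $\delta\ge1/T$, case (c) is then of order $\sqrt T(\log T)^{\max\{s-1/2,\,(s+1)/2\}}$. Their cost term, with their least-squares oracle, is of order $\sqrt T\log^sT$. Their reward term has an additional factor $\log(1+T/K)$.

The cost terms in (a) and (b) are optimal, even when the reward is known.

\begin{theorem}\label{thm:lower}
For all $p>0$, $D\ge1$, $T\ge2$ and $\Delta\in(0,1/8]$, there is a two-action problem with known reward and known $Q_x$ that satisfies Assumptions~\ref{a:safe} and~\ref{a:cost} and has the following property. Suppose that an algorithm's run is feasible with probability at least $7/8$ under every $c^*\in\cC$. Then under some $c^*\in\cC$, with probability at least $1/2$,
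\[
\Reg(T)\ge c_p\min\{T,\cR_p(T)/\Delta\}.
\]
\end{theorem}

Theorem~\ref{thm:upper} rests on three statements. The first is geometric.

\begin{lemma}\label{lem:factor}
Let Assumption~\ref{a:cost} hold with $p<1$ and $D\le T$. There are $M<\infty$, a measurable $\phi:\cZ\to\RR^M$ and a set $\Psi\subset\RR^M$ such that
\begin{equation}\label{eq:rep}
\text{every $h\in\cC-\cC$ satisfies $\|h-\ip\psi\phi\|_\infty\le T^{-1/2}$ for some $\psi\in\Psi$.}
\end{equation}
Moreover, with $\omega_T=C_p\log^4T\ge1$,
\[
\gamma(\phi(\cZ))\le1,\qquad
\gamma(\Psi_{>m})\le\omega_T\bigl(\min\{2D,\;m(2D/m)^{1/p}\}+T^{-1/2}\bigr)\quad(m\ge0),
\]
where the minimum is read as $2D$ for $m=0$.
\end{lemma}

\begin{property}\label{prop:budget}
In the three cases of Theorem~\ref{thm:upper}, there are bands of level $\delta/(4T^2)$ with
\[
\text{(a) }\Lambda\lesssim_p\ell_T^9Tu_T^2,\qquad
\text{(b) }\Lambda\lesssim Tu_T^2+\sqrt T\ell_T^3,\qquad
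\text{(c) }\Lambda\lesssim m(m+\ell_T)\log T .
\]
\end{property}

\begin{proposition}\label{prop:reduction}
Let Assumptions~\ref{a:safe} and~\ref{a:reward} hold, and run LBE with any band of level $\delta/(4T^2)$ and budget $\Lambda$. With probability at least $1-\delta$, the run is feasible and $\Reg(T)\lesssim\sqrt{KT\Gamma_T}+\sqrt{T\bar\Lambda}/\Delta$.
\end{proposition}

Each bound in Property~\ref{prop:budget} dominates $\log(4T^2/\delta)$ up to a constant. Substituting it in Proposition~\ref{prop:reduction} therefore proves Theorem~\ref{thm:upper}.

\paragraph{Proof sketch.}
We choose a basis for the cost differences and a basis for the evaluation functionals by maximizing a weighted product of minors of their pairing matrix. First-order optimality and Pisier's $K$-convexity bound control both Gaussian widths. The two Sudakov inequalities turn the entropy bound into decay of the singular values. This gives Lemma~\ref{lem:factor}.

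The band splits each feature vector using ridge regression. The part explained by the design is estimated uniformly within $\widetilde O(u_T)$. For the rest, write $H=H(u_T)$. The first $H$ coordinates add about $H^2$ to the budget. A dyadic block near index $m$ has squared confidence radius about $m(H/m)^{1/p}$, so it adds about $m^2(H/m)^{1/p}$. Blocks are needed up to $m=H^{1/(1-p)}$. The first block dominates if $p<1/2$, and the last dominates if $p>1/2$. This explains \eqref{eq:critical}.

In LBE, the points of a layer do not depend on that layer's labels, so the band applies to each layer. The budget limits how often the algorithm stops at a small depth. An induction over epochs controls the reward error.

\section{Extension to Feasibility at Most Contexts}\label{sec:ext}
Call a run \emph{$\alpha$-feasible} if there is a set $\cX_0$ with $Q_x(\cX_0)\ge1-\alpha$ such that $c^*(x,\pi_t)\le\tau$ for all $x\in\cX_0$ and $t\le T$. If this holds with probability $1-\delta$, then the constraint holds at all realized contexts with probability at least $1-\delta-\alpha T$, because $\pi_t$ is fixed before $X_t$ is drawn.

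\begin{theorem}\label{thm:ext}
Let $0<p<1$ and $0<\alpha\le1/(400T)$. Under Assumptions~\ref{a:safe}--\ref{a:cost}, LBE with the band of Appendix~\ref{app:ext} has, with probability at least $1-\delta$, an $\alpha$-feasible run with
\[
\Reg(T)\le C\sqrt{KT\Gamma_T}+C_p\log^{9/2}\Bigl(\frac{KT}{\alpha\delta}\Bigr)\frac{(DT)^{1/(2-p)}}\Delta .
\]
Theorem~\ref{thm:lower} holds for $\alpha$-feasibility with $(DT)^{1/(2-p)}$ in place of $\cR_p(T)$.
\end{theorem}
For example, take $p=1/4$. The optimal rate is $T^{3/5}$ when all contexts must be certified, and $T^{4/7}$ when a fraction $T^{-10}$ is exempt.

\section{Discussion}
For convex cost classes, polynomial entropy guarantees regret $T^{1-\Omega(1)}$ from cost learning exactly when $p<1$. Our rates are optimal over all classes with a given entropy bound, although a particular class may be easier. A factor $\ell_T^{9/2}$ separates the bounds for $p<1$. The results concern finite action sets and are statistical. Unlike the algorithm of \citet{hu}, our band uses the features explicitly, and we do not know how to compute them efficiently.

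\appendix
\section{Detailed Related Work}\label{app:related}
\paragraph{Constrained contextual bandits.}
The closest work is \citet{hu}. For entropy $O(u^{-p})$ with $p<1$, their volume argument approximates $\cC-\cC$ within $r$ in dimension $m=O(r^{-p/(1-p)})$. With this $m$, their Corollary~1 gives a cost term of order $m\sqrt T+Tr\sqrt m$, even for an error-free oracle. Optimizing $r$ gives the first row of Table~\ref{tab}. \citet{pac24} bound regret through the eluder dimension, and \citet{dragazis} do so for constraints on realized costs. \citet{pandit} use general regression oracles but allow cumulative violations.

Mixing with the safe action is due to \citet{pac21,pac24}. Our simplex instance is a noisy, rescaled version of the convexified spike class of \citet[Appendix~H]{hu}. Our cube instance is analogous to the $d\sqrt T$ constructions for linear bandits \citep{dani}.

\paragraph{Layering, epochs, and test vectors.}
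Separating data into layers to obtain fixed designs comes from \citet{auer} and \citet{chu}. The induction comparing estimated and true gaps follows \citet{monster} and \citet{falcon}. Testing residuals against selected vectors is the principle of the polyhedral estimator of \citet{jn}.

\paragraph{Entropy and convex geometry.}
Lemma~\ref{lem:position} is a weighted, two-sided form of the $\ell$-position argument \citep{lewis,ftj,pisier}. For noiseless recovery at chosen points, \citet{ullrich} bounds the $n$th sampling number of a convex class by $n+1$ times its $n$th entropy number. The threshold $p=1$ is already visible in that inequality.

\section{Useful Math Tools}\label{app:tools}
We use $\rad(S)\le\gamma(S)$, and $\gamma(BS)\le\|B\|\gamma(S)$ for any matrix $B$. The second inequality follows by adding an independent Gaussian vector to $B^\top\xi$ and applying Jensen's inequality. The Euclidean unit ball of an $m$-dimensional subspace has Gaussian width $\sqrt m$.

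\begin{lemma}[{\citealp[Section~3.3]{lt}}]\label{lem:sudakov}
Let $k\ge1$.
\emph{(Sudakov)} A bounded $S\subset\RR^M$ is covered by at most $e^k$ Euclidean balls of radius $C\gamma(S)/\sqrt k$.
\emph{(Dual Sudakov)} For any seminorm $\|\cdot\|$ on $\RR^M$, the Euclidean unit ball is covered by at most $e^k$ seminorm balls of radius $C\,\EE\|\xi\|/\sqrt k$.
\end{lemma}

For a tuple $a=(a_1,\dots,a_M)$ in a normed space, put $\|a\|_\gamma=(\EE\|\sum_i\xi_ia_i\|^2)^{1/2}$.

\begin{lemma}[{\citealp[Theorem~2.5]{pisier}}]\label{lem:pisier}
Let $F$ be a square-integrable map from Gaussian space $\RR^M$ to an $M$-dimensional normed space. The tuple $a_i=\EE[\xi_iF(\xi)]$ satisfies $\|a\|_\gamma\le C\log(2M)(\EE\|F(\xi)\|^2)^{1/2}$.
\end{lemma}

\begin{lemma}\label{lem:noise}
Let $y\in[0,1]^n$ have independent coordinates, and let $S\subset\RR^n$ be bounded. With probability at least $1-e^{-\ell}$,
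\[
\sup_{s\in S}|\ip s{y-\EE y}|\le2\gamma(S)+\rad(S)\sqrt{2\ell}.
\]
\end{lemma}
\begin{proof}
Symmetrization, the contraction principle, and comparison of Rademacher with Gaussian averages bound the mean of the supremum by $\sqrt{\pi/2}\,\gamma(S)$. The supremum is a convex $\rad(S)$-Lipschitz function of $y$. Such a function exceeds its mean by $t$ with probability at most $\exp(-t^2/(2\rad(S)^2))$ \citep[Theorem~6.10]{blm}.
\end{proof}

\begin{lemma}[{\citealp[Appendix~B]{hu}}]\label{lem:predictable}
Let $V_t\in[0,1]$ be adapted, with conditional means $\mu_t$ given the past. With probability at least $1-\rho$, for all $n\le T$, $\sum_{t\le n}\mu_t\le2\sum_{t\le n}V_t+2\log(1/\rho)$.
\end{lemma}

\section{Proofs of the Cost Confidence Guarantees}\label{app:cost}
We first factorize a finite-dimensional convex set and deduce Lemma~\ref{lem:factor}. We then build a band from a factorization and prove Property~\ref{prop:budget}.

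\subsection{Gaussian Factorization}
\begin{lemma}\label{lem:position}
Let $\cK$ be a compact, convex, symmetric set of bounded measurable functions on $\cZ$, whose span $V$ has dimension $M\ge1$. Let $g:\{0,1,\dots\}\to(0,\infty)$ be nonincreasing. Suppose that for each $k\ge1$, at most $e^{3k}$ uniform balls of radius $g(k)/k$, with arbitrary centers, cover $\cK$. Then there are a linear map $\psi:V\to\RR^M$ and $\phi\in V^M$ such that $h=\ip{\psi(h)}\phi$ for $h\in V$, and
\[
\gamma(\phi(\cZ))\le1,\qquad\gamma(\psi(\cK)_{>m})\le C\log^4(2M)\,g(m)\quad(m\ge0).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: an extremal pair of bases.}
Let $V_1$ be $V$ with unit ball $\cK$, and let $V_2$ be the dual of $(V,\|\cdot\|_\infty)$. For $a\in V_1^M$ and $b\in V_2^M$, let $d_k(a,b)$ be the leading $k\times k$ minor of the matrix $P=(b_i(a_j))_{ij}$. Set $v_k=\frac1k-\frac1{k+1}$ for $k<M$ and $v_M=\frac1M$. Then
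\[
\sum_{k\ge i}v_k=\frac1i,\qquad \sum_kkv_k=\sum_{i\le M}\frac1i=:\varsigma .
\]
Maximize $\prod_k|d_k(a,b)|^{v_k}$ over the compact set $\|a\|_\gamma\le1$, $\|b\|_\gamma\le1$. The maximum is positive. Orthogonal transformations of either tuple preserve its norm, and $|d_k|$ is at most the product of the $k$ largest singular values of $P$. We may therefore choose a maximizer with $P=\operatorname{diag}(s_1,\dots,s_M)$ and $s_1\ge\dots\ge s_M>0$.

If $\|a'\|_\gamma\le1$ and $t>0$, then $(a+ta')/(1+t)$ is admissible. Hence
\[
\sum_kv_k\log\frac{|d_k(a+ta',b)|}{d_k(a,b)}\le\varsigma\log(1+t).
\]
The $k$th logarithm has derivative $\sum_{i\le k}b_i(a_i')/s_i$ at $t=0$. The same reasoning applies to $b$. By homogeneity, for all tuples $a'$ and $b'$,
\begin{equation}\label{eq:foc}
\sum_i\frac{b_i(a_i')}{is_i}\le\varsigma\|a'\|_\gamma,\qquad
\sum_i\frac{b_i'(a_i)}{is_i}\le\varsigma\|b'\|_\gamma .
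\end{equation}

\emph{Step 2: Gaussian widths.}
Put $\theta_i(h)=b_i(h)/(is_i)$ and $\chi_i=a_i/(is_i)$. Let $h_\xi\in\cK$ maximize $\ip{\theta(h)}\xi$, and set $F(\xi)=\ip{\theta(h_\xi)}\xi\,h_\xi$. Then $\EE\|F(\xi)\|_{V_1}^2\le\gamma(\theta(\cK))^2$. By \eqref{eq:foc} and Lemma~\ref{lem:pisier},
\[
\gamma(\theta(\cK))^2=\EE\ip{\theta(F(\xi))}\xi=\sum_i\theta_i\bigl(\EE[\xi_iF(\xi)]\bigr)\le\beta\,\gamma(\theta(\cK)),
\]
where $\beta=C\varsigma\log(2M)\lesssim\log^2(2M)$. Thus $\gamma(\theta(\cK))\le\beta$. Apply the same argument to the unit ball of $V_2$ and the map $b'\mapsto(b'(\chi_i))_i$. This ball contains all point evaluations, so $\gamma(\chi(\cZ))\le\beta$.

\emph{Step 3: singular values.}
Fix $k\le M$. We compose three covers.
\begin{itemize}
\item By the dual Sudakov inequality, $\{\sum_jx_ja_j:|x|\le1\}$ is covered by $e^k$ translates of $Ck^{-1/2}\cK$.
\item The set $\cK$ is covered by $e^{3k}$ uniform balls of radius $2g(k)/k$ with centers in $\cK$.
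\item The set $\{(b_i(h))_i:h\in V,\ \|h\|_\infty\le1\}$ has Gaussian width $\|b\|_\gamma\le1$. By Sudakov's inequality, it is covered by $e^k$ Euclidean balls of radius $Ck^{-1/2}$.
\end{itemize}
The image of the Euclidean unit ball under $P$ is therefore covered by $e^{5k}$ balls of radius $Cg(k)/k^2$. Its projection on the first $k$ coordinates contains a ball of radius $s_k$. Comparing $k$-dimensional volumes gives $k^2s_k\lesssim g(k)$.

Finally, $h=\sum_ib_i(h)a_i/s_i=\sum_ii^2s_i\theta_i(h)\chi_i$ for $h\in V$. Take $\phi=\chi/\beta$ and $\psi_i=\beta i^2s_i\theta_i$. Then $\gamma(\psi(\cK)_{>m})\le\beta^2\max_{i>m}i^2s_i\lesssim\beta^2g(m)$.
\end{proof}

A net of the cost class may span a space of exponentially large dimension. We therefore apply Lemma~\ref{lem:position} twice, the first time only to reduce the dimension.

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Put $\zeta=T^{-1/2}$, $g(0)=4D$, and $g(k)=2\min\{2D,k(2D/k)^{1/p}\}$. This function is nonincreasing because $p<1$. The set $\cC-\cC$ is convex and symmetric, and it is covered by $e^k$ balls of radius $g(k)/k$. For $k\ge2D$, use differences of a $(2D/k)^{1/p}$-net of $\cC$. For $k<2D$, one ball suffices.

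Let $\cK_1\subseteq\cC-\cC$ be the convex hull of the differences of a minimal $\zeta/4$-net of $\cC$. It approximates $\cC-\cC$ within $\zeta/2$. Since $D\le T$, its dimension is at most $\exp(8T^2)$. Lemma~\ref{lem:position} gives $\psi^1,\phi^1$ with
\[
\gamma(\phi^1(\cZ))\le1,\qquad\gamma(\psi^1(\cK_1)_{>m})\le CT^8g(m).
\]
There is an integer $M_1\le(CT)^{10/(1-p)}$ for which the last bound is at most $\zeta/2$ at $m=M_1$. Split each $h=\sum_i\psi_i^1(h)\phi_i^1\in\cK_1$ into a head, with $i\le M_1$, and a tail.

Every tail has uniform norm at most $\zeta/2$. By Sudakov's inequality, the coefficient vectors of the tails are covered by $e^k$ Euclidean balls of radius $C\zeta/\sqrt k$. Apply the dual Sudakov inequality to each ball, with the seminorm $x\mapsto\|\ip x{\phi^1}\|_\infty$. This covers the tails by $e^{2k}$ uniform balls of radius $C\zeta/k$.

The heads form a compact, convex, symmetric set $\cK_2$ of dimension at most $M_1$, which approximates $\cC-\cC$ within $\zeta$. A head is an element of $\cK_1$ minus a tail. Hence $\cK_2$ is covered by $e^{3k}$ balls of radius $(g(k)+C\zeta)/k$. Apply Lemma~\ref{lem:position} to $\cK_2$ with the function $g+C\zeta$, and set $\Psi=\psi(\cK_2)$. The claim follows because $\log(2M_1)\lesssim_p\log T$. If $\cK_1$ or $\cK_2$ equals $\{0\}$, take $\phi=0$ and $\Psi=\{0\}$.
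\end{proof}

\subsection{From a Factorization to a Band}
\begin{proposition}\label{prop:band}
Suppose that \eqref{eq:rep} holds with $\gamma(\phi(\cZ))\le\sigma\le1$ and $\rad(\Psi)\le R$, where $R\ge1$. Let $1\le m_0\le\dots\le m_J$ be integers with $\gamma(\Psi_{>m_j})\le b_j$, where $b_j\ge1$ and $b_J=2$. Put $\ell=\log((J+3)/\rho)$. There is a band of level $\rho$ with
\[
\sqrt\Lambda\lesssim\sigma\sqrt{\ell T}+\sqrt{\log(2R)}\Bigl(\sqrt{m_0(m_0+\ell)}+\ell^{1/4}\sum_{j=1}^J\sqrt{m_jb_{j-1}}\Bigr).
\]
\end{proposition}
\begin{proof}
Pad with zero coordinates so that $M\ge m_J$, and put $m_{J+1}=M$.

\emph{Step 1: the tests.}
Given a design, let $\Phi\in\RR^{n\times M}$ have rows $\phi(z_i)^\top$. Let $N$ be the $M\times M$ diagonal matrix with entries $1/R$ in the first $m_J$ positions and $1$ in the others. Define
\[
\Sigma=I+\Phi^\top\Phi,\qquad W=(I+\Phi\Phi^\top)^{-1/2},\qquad
E=\begin{pmatrix}W\\0\end{pmatrix},\qquad B=\begin{pmatrix}W\Phi\\N\end{pmatrix},
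\]
where $E$ and $B$ have $n+M$ rows. Then $\|E\|\le1$ and
\[
G:=B^\top B=I-\Sigma^{-1}+N^2,\qquad 0\prec G\preceq2I .
\]
Let $\Pi_j$ be the orthogonal projection on the span of the first $m_j$ columns of $B$. We use $J+3$ sets of test vectors in $\RR^n$:
\[
S_{\rm lin}=\Phi\Sigma^{-1}\phi(\cZ),\qquad
S_{\rm head}=\{E^\top\Pi_0v:|v|\le1\},\qquad
S_j=E^\top(I-\Pi_j)B\Psi\quad(0\le j\le J).
\]
Since $\|\Phi\Sigma^{-1}\|\le1$, we have $\gamma(S_{\rm lin})\le\sigma$. Also $\gamma(S_{\rm head})\le\sqrt{m_0}$ and $\rad(S_{\rm head})\le1$. The first $m_j$ columns of $(I-\Pi_j)B$ vanish, so $\gamma(S_j)\le\sqrt2\,b_j$.

Let $\cS$ consist of the $c\in\cC$ such that, for each of these sets $S$,
\[
\sup_{s\in S}|\ip s{y-c(z_{1:n})}|\le2\gamma(S)+\rad(S)\sqrt{2\ell}.
\]
Put $\hat c(z)=\sup_{c\in\cS}c(z)$, or $0$ if $\cS$ is empty. By Lemma~\ref{lem:noise}, $c^*\in\cS$ with probability at least $1-\rho$.

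\emph{Step 2: consequences of the tests.}
Suppose $c,c^*\in\cS$. Let $\psi\in\Psi$ represent $h=c-c^*$ as in \eqref{eq:rep}. Then $|h(z_{1:n})-\Phi\psi|\le1$, so each test set satisfies
\begin{equation}\label{eq:tests}
\sup_{s\in S}|\ip s{\Phi\psi}|\lesssim\gamma(S)+\rad(S)\sqrt\ell .
\end{equation}
Write $B\psi=E\Phi\psi+e$ with $e=(0,N\psi)$. We have $|e|^2\le1+b_J^2=5$. The set $S_{\rm head}$ gives
\[
|\Pi_0B\psi|\le r_0:=C\sqrt{m_0+\ell}.
\]
For $0\le j\le J$, put $v=(I-\Pi_j)B\psi$. Then $E^\top v\in S_j$, and therefore
\[
|v|^2=\ip v{B\psi}=\ip{E^\top v}{\Phi\psi}+\ip ve\le Cb_j\sqrt\ell+\sqrt5\,|v|.
\]
It follows that $|(I-\Pi_j)B\psi|\le r_{j+1}:=C\ell^{1/4}\sqrt{b_j}$. We take the constants large enough that all $r_j\ge1$.

\emph{Step 3: the width.}
For $z\in\cZ$, put $\tilde\phi=\Sigma^{-1}\phi(z)$. Then
\[
\ip\psi{\phi(z)}=\ip{\Phi\psi}{\Phi\Sigma^{-1}\phi(z)}+\ip\psi{\tilde\phi}.
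\]
By \eqref{eq:tests}, the first term has absolute value at most $C\sigma\sqrt\ell$. For $0\le j\le J+1$, let $G_j$ be the leading $m_j\times m_j$ block of $G$, and let $\tilde\phi_j$ consist of the first $m_j$ coordinates of $\tilde\phi$. Set
\[
\varrho_j(z)=(\tilde\phi_j^\top G_j^{-1}\tilde\phi_j)^{1/2}.
\]
Let $\psi^{j}$ be the vector supported on the first $m_j$ coordinates with $B\psi^j=\Pi_jB\psi$. Put $\psi^{-1}=0$ and $\Pi_{-1}=0$. Since $B$ is injective, $\psi^{J+1}=\psi$. The Cauchy--Schwarz inequality and Step~2 give
\[
|\ip{\psi^j-\psi^{j-1}}{\tilde\phi}|\le|(\Pi_j-\Pi_{j-1})B\psi|\,\varrho_j(z)\le r_j\varrho_j(z).
\]
Sum over $j$, and recall that $|h|\le1\le r_j$. We obtain $|h(z)|\le w(z\mid z_{1:n})$, where
\[
w(z\mid z_{1:n})=\min\Bigl\{1,\;T^{-1/2}+C\sigma\sqrt\ell+\sum_{j=0}^{J+1}r_j\min\{1,\varrho_j(z)\}\Bigr\}.
\]
This proves part (i) of Definition~\ref{def:band}.

\emph{Step 4: the budget.}
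By the Sherman--Morrison formula, appending $z$ to the design increases $G$ by
\[
\frac{\tilde\phi\tilde\phi^\top}{1+\phi(z)^\top\Sigma^{-1}\phi(z)}\succeq\frac12\tilde\phi\tilde\phi^\top .
\]
It therefore multiplies $\det G_j$ by at least $1+\varrho_j(z)^2/2$. Initially $G=N^2$. Use $\min\{1,x\}\le3\log(1+x/2)$, and apply Hadamard's inequality to the final matrix. With $\Sigma$ formed from all $T$ points,
\[
\sum_{t\le T}\min\{1,\varrho_j(z_t\mid z_{1:t-1})^2\}\le3\sum_{i\le m_j}\log\Bigl(1+\frac{(I-\Sigma^{-1})_{ii}}{N_{ii}^2}\Bigr).
\]
For $j\le J$, the right side is at most $3m_j\log(1+R^2)$. For $j=J+1$, it is at most $3m_J\log(1+R^2)+3T\sigma^2$, because $\operatorname{tr}(I-\Sigma^{-1})\le\operatorname{tr}\Phi^\top\Phi\le T\sigma^2$. Minkowski's inequality now gives the stated budget. The term $\ell^{1/4}\sqrt{m_J}$ arising from $j=J+1$ is dominated by the term for $j=J$.
\end{proof}

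\subsection{The Three Budgets}
\begin{proof}[Proof of Property~\ref{prop:budget}]
The trivial band $\hat c\equiv0$, $w\equiv1$ has budget $T$.

\emph{Case (a).}
Put $\sigma=\omega_Tu_T$. If $\sigma>1$, the trivial band suffices. Otherwise $u_T\le1$, and \eqref{eq:critical} gives $D\le H(u_T)\le T$. Take the factorization of Lemma~\ref{lem:factor}, multiply $\phi$ by $\sigma$, and divide $\Psi$ by $\sigma$. Put $\bar H=2H(u_T)$. Since $u_T\ge T^{-1/2}$,
\[
\gamma(\phi(\cZ))\le\sigma,\qquad\rad(\Psi)\le3T^{3/2},\qquad\gamma(\Psi_{>m})\le b(m):=1+m(\bar H/m)^{1/p}.
\]
Let $m_j=2^j\lceil\bar H\rceil$, and let $J\ge0$ be the first index with $m_J\ge\bar H^{1/(1-p)}$. Then $b(m_J)\le2$ and $J\lesssim_p\log T$.

For $1\le j\le J$, the number $m=m_{j-1}$ lies in $[\bar H,\bar H^{1/(1-p)}]$. The function $m^2(\bar H/m)^{1/p}$ is monotone, with values $\bar H^2$ and $\bar H^{1/(1-p)}$ at the endpoints. Hence $m_jb(m_{j-1})\le4\bar H^\kappa$. Proposition~\ref{prop:band} and \eqref{eq:critical} yield
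\[
\sqrt\Lambda\lesssim_p\omega_Tu_T\sqrt{\ell_TT}+\ell_T^2H(u_T)^{\kappa/2}\lesssim_p\ell_T^{9/2}u_T\sqrt T .
\]

\emph{Case (b).}
Put $u=4^{1/p}u_T\le4u_T$. If $u\ge1$, the trivial band suffices. Otherwise $u\ge1/\log T$, and $\cC$ has a $u$-net $\{c_i\}$ with at most $T^{1/4}$ elements. Consider the at most $\sqrt T$ sets $U=\{z:c_i(z)-c_j(z)>3u\}$. Let $n_U$ count the design points in $U$, and put $\ell=\log(2\sqrt T/\rho)$. Retain the models with
\[
\Bigl|\sum_{t:z_t\in U}(y_t-c(z_t))\Bigr|\le\sqrt{n_U\ell/2}\quad\text{for all }U,
\]
and define $\hat c$ as before. By Hoeffding's inequality, $c^*$ is retained with probability at least $1-\rho$.

Suppose retained models satisfy $c(z)-c'(z)>5u$. Their nearest net points define a set $U\ni z$ on which $c-c'>u$. Thus $n_Uu\le\sqrt{2n_U\ell}$, so $n_U\le2\ell/u^2$. We may therefore take $w(z)=1$ if $z$ lies in some $U$ with $n_U\le2\ell/u^2$, and $w(z)=\min\{1,5u\}$ otherwise. Along any sequence, the first alternative occurs at most $\sqrt T(1+2\ell/u^2)\lesssim\sqrt T\ell_T^3$ times. The other rounds contribute at most $25Tu^2$.

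\emph{Case (c).}
If $m>T$, the trivial band suffices. Otherwise take an Auerbach basis $\phi_1,\dots,\phi_m$ of the approximating space, so that the basis functions and coordinate functionals have norm one. Then $\gamma(\phi(\cZ))\le m$. The approximants have uniform norm at most $2$, so their coefficient vectors have length at most $2\sqrt m$. After rescaling, apply Proposition~\ref{prop:band} with $\sigma=T^{-1/2}$, $R=2m^{3/2}\sqrt T$, $J=0$ and $m_0=m$.
\end{proof}

\section{Proof of the Regret Guarantee}\label{app:regret}
We prove Proposition~\ref{prop:reduction}. We first show that all bands are valid, which implies feasibility and reward exploration. We then bound the mass reserved for the safe action. An induction over epochs completes the proof.

\subsection{Validity of the Layered Bands}
\begin{lemma}\label{lem:valid}
With probability at least $1-\delta/4$, every band used by LBE satisfies $|\hat c_j-c^*|\le w_j$ on $\cZ$.
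\end{lemma}
\begin{proof}
Condition on the history before epoch $k$. Within the epoch, decisions depend on feedback only through the bits $y_t$. Given the past and $Z_t$, the bit $y_t$ has law $\mathrm{Ber}(c^*(Z_t))$. The contexts, actions and layers therefore have the same law as in the following construction. Draw in advance the contexts, the seeds for sampling actions, and independent uniform variables $(U_{j,i})$. When $z$ becomes the $i$th point of layer $j$, label it $\mathbf 1\{U_{j,i}\le c^*(z)\}$.

Fix $j$. Consider whether Algorithm~2 stops at a given depth $l\le j-1$, and the distribution it returns in that case. Both depend only on the context, on $\hat c_1,\dots,\hat c_{j-1}$, and on $w_1,\dots,w_j$. All other rounds leave layers $1,\dots,j$ unchanged. Moreover, $w_j$ does not use labels. By induction on time, the whole sequence of points of layer $j$ is a function of the contexts, the seeds, and $(U_{j',i})_{j'<j}$.

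Conditional on these variables, layer $j$ is a fixed design with independent Bernoulli labels. Definition~\ref{def:band}(i) applies to each of its prefixes. There are at most $\sum_kn_kL_k\le T^2$ choices of epoch, layer and prefix length, and each fails with probability at most $\delta/(4T^2)$.
\end{proof}

\subsection{Feasibility and Exploration}
For epoch $k$, define
\begin{align*}
O_k(x)&=\max\{\hat f_k(x,q):c^*(x,q)\le\tau\},\\
\cQ_k^*(x)&=\{q:c^*(x,q)\le\tau,\ \hat f_k(x,q)\ge O_k(x)-\varepsilon_k\}.
\end{align*}
We write $\lambda(t,x)=\lambda_{l_t(x)}$.

\begin{lemma}\label{lem:invariant}
Let $t$ belong to epoch $k$, and suppose that its bands are valid on $\{x\}\times\cA$. Then $l_t(x)$ is defined, $c^*(x,\pi_t)\le\tau$, and
\begin{align}
\hat f_k(x,\pi_t)&\ge O_k(x)-\varepsilon_k-3(1-\lambda(t,x)),\label{eq:gap}\\
\pi_t(a\mid x)&\ge\frac{\lambda(t,x)}{2K}\,q(a)\qquad\text{for all }q\in\cQ_k^*(x),\ a\in\cA.\label{eq:cover}
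\end{align}
\end{lemma}
\begin{proof}
We suppress $x$. If $c^*(q)\le\tau+2^{1-l}$, then $\lambda_lq+(1-\lambda_l)\delta_{a_0}$ has cost at most $c_0+\lambda_l(\Delta+2^{1-l})=\tau$. Since $\hat f_k\in[0,1]$, such a $q$ also satisfies $\hat f_k(q)\le O_k+1-\lambda_l$.

We claim that each constructed $\cQ_l$ contains $\cQ_k^*$, and that its elements satisfy
\[
c^*(q)\le\tau+2^{1-l},\qquad\hat f_k(q)\ge O_k-\varepsilon_k-2(1-\lambda_l).
\]
This holds for $l=0$ because $\lambda_0\le1/2$. If step~3 is reached, then $|\hat c_{l+1}(q)-c^*(q)|\le2^{-l-1}$ on $\cQ_l$. Hence $\cQ'$ contains the nonempty set $\cQ_k^*$, and $c^*(q)\le\tau+2^{-l}$ on $\cQ'$. By the first paragraph,
\[
O_k\le\max_{\cQ'}\hat f_k\le O_k+1-\lambda_{l+1}.
\]
The upper bound gives $\cQ_k^*\subseteq\cQ_{l+1}$, and the lower bound gives the required reward inequality. This proves the claim.

The set $\cQ_l$ is convex, so \eqref{eq:policy} has the form $\lambda_lq+(1-\lambda_l)\delta_{a_0}$ with $q\in\cQ_l$. This gives feasibility and \eqref{eq:gap}. The choice of $q^a$ gives \eqref{eq:cover}.
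\end{proof}

\begin{lemma}\label{lem:count}
Put $\eta_k=36\sqrt{\bar\Lambda/n_k}/\Delta$ and $P_t(l)=Q_x\{x:l_t(x)=l\}$. With probability at least $1-\delta/4$, every epoch $k$ satisfies
\[
\sum_{t\text{ in epoch }k}\ \sum_{l=0}^{L_k}P_t(l)(1-\lambda_l)\le n_k\eta_k .
\]
\end{lemma}
\begin{proof}
Fix $k$ and $l<L_k$. Let $V_t=\mathbf 1\{l_t(X_t)=l\}\,w_{l+1}(Z_t)^2$, with the width taken before round $t$. Definition~\ref{def:band}(ii) gives $\sum_tV_t\le\Lambda$. At depth $l$, the policy gives weight $\lambda_l/2$ to $q^{\rm w}$, whose mean width exceeds $2^{-l-1}$. By Jensen's inequality, the conditional mean of $V_t$ is at least $P_t(l)\lambda_l4^{-l}/8$.

Apply Lemma~\ref{lem:predictable} to each of the at most $T^2$ pairs $(k,l)$. With probability at least $1-\delta/4$, all of them satisfy $\sum_tP_t(l)\lambda_l4^{-l}\le16\bar\Lambda$. Since $1-\lambda_l=2^{1-l}\lambda_l/\Delta$, the depths $l<L_k$ contribute at most
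\[
\sum_{l<L_k}32\cdot2^l\bar\Lambda/\Delta\le32\sqrt{n_k\bar\Lambda}/\Delta .
\]
Depth $L_k$ contributes at most $n_k2^{1-L_k}/\Delta\le4\sqrt{n_k\bar\Lambda}/\Delta$.
\end{proof}

\subsection{Completion of the Proof}
\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
We transfer the oracle error to the sampling policies as in \citet[Appendix~D]{hu}. Apply Lemma~\ref{lem:predictable} to $(f-f^*)^2(Z_t)$ for each $f$ in a minimal $\nu$-net of $\cF$. Replacing a function by its net point changes each squared error by at most $2\nu$. Thus, with probability at least $1-\delta/4$, for all $f\in\cF$ and $t\le T$,
\[
\sum_{i<t}\EE_X(f-f^*)^2(X,\pi_i)\le2\sum_{i<t}(f-f^*)^2(Z_i)+2\log\frac{4\cN(\cF,\nu)}\delta+6T\nu .
\]
All oracle calls meet their bounds with probability at least $1-\delta/4$. Fix a run on which these two events and those of Lemmas~\ref{lem:valid} and~\ref{lem:count} hold. Such runs have probability at least $1-\delta$, and they are feasible by Lemma~\ref{lem:invariant}. The rest of the proof is deterministic.

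For a feasible policy $\pi$, define the nonnegative gaps
\[
\mathsf G(\pi)=\EE_X[f^*(X,\pi^*)-f^*(X,\pi)],\qquad
\mathsf G_k(\pi)=\EE_X[O_k(X)-\hat f_k(X,\pi)].
\]

\emph{Reward error.}
Suppose epoch $k+1$ exists. Let $\bar\pi$ and $\bar\lambda$ be the averages of $\pi_t$ and $\lambda(t,\cdot)$ over epoch $k$, and let $e=\hat f_{k+1}-f^*$. Then $\EE_Xe^2(X,\bar\pi)\le\Gamma_T/n_k$. By Lemma~\ref{lem:count} and Markov's inequality, $Q_x\{\bar\lambda<1/2\}\le2\eta_k$.

Take a feasible $\pi$ and a context with $\bar\lambda(x)\ge1/2$. Put $d(x)=O_k(x)-\hat f_k(x,\pi)$. Mix $\pi(\cdot\mid x)$, with weight $\varepsilon_k/(\varepsilon_k+d(x))$, and a maximizer defining $O_k(x)$. The mixture belongs to $\cQ_k^*(x)$. Averaging \eqref{eq:cover} over the epoch gives
\[
\pi(a\mid x)\le4K\bigl(1+d(x)/\varepsilon_k\bigr)\bar\pi(a\mid x).
\]
Put $\beta_k=\varepsilon_k/4+2\eta_k$. Since $|e|\le1$ and $4K\Gamma_T/n_k=\varepsilon_k^2/16$, the Cauchy--Schwarz inequality yields
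\begin{equation}\label{eq:err}
|\EE_Xe(X,\pi)|\le2\eta_k+\tfrac14\sqrt{\varepsilon_k(\varepsilon_k+\mathsf G_k(\pi))}\le\beta_k+\tfrac18\mathsf G_k(\pi).
\end{equation}

\emph{Induction.}
We claim that for all epochs $k$ and all feasible $\pi$,
\begin{equation}\label{eq:ind}
\mathsf G(\pi)\le2\mathsf G_k(\pi)+8\beta_k,\qquad\mathsf G_k(\pi)\le2\mathsf G(\pi)+8\beta_k .
\end{equation}
For $k=1$ this holds because $8\beta_1\ge1$. Assume it for $k$. Then \eqref{eq:err} gives $|\EE_Xe(X,\pi)|\le2\beta_k+\mathsf G(\pi)/4$ for every feasible $\pi$. Hence
\[
\mathsf G(\pi)-\mathsf G_{k+1}(\pi)\le\EE_X[e(X,\pi)-e(X,\pi^*)]\le\tfrac14\mathsf G(\pi)+4\beta_k,
\]
so $\mathsf G(\pi)\le\frac43\mathsf G_{k+1}(\pi)+\frac{16}3\beta_k$. In particular, a feasible policy $\hat\pi$ attaining $O_{k+1}$ has $\mathsf G(\hat\pi)\le\frac{16}3\beta_k$. Therefore
\[
\mathsf G_{k+1}(\pi)-\mathsf G(\pi)\le\EE_X[e(X,\hat\pi)-e(X,\pi)]\le\tfrac14\mathsf G(\pi)+\tfrac{16}3\beta_k .
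\]
Since $\frac{16}3\beta_k\le8\beta_k/\sqrt2=8\beta_{k+1}$, this proves \eqref{eq:ind} for $k+1$.

\emph{Summation.}
By \eqref{eq:gap} and Lemma~\ref{lem:count}, the sum of $\mathsf G_k(\pi_t)$ over epoch $k$ is at most $n_k(\varepsilon_k+3\eta_k)$. By \eqref{eq:ind}, the regret of that epoch is at most
\[
n_k(4\varepsilon_k+22\eta_k)\lesssim\sqrt{n_k}\Bigl(\sqrt{K\Gamma_T}+\sqrt{\bar\Lambda}/\Delta\Bigr).
\]
The bound $\sum_k\sqrt{n_k}\le4\sqrt T$ finishes the proof.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}
We convert a feasible run into an upper confidence function for the cost. We then construct two classes on which such a function must be loose.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $a_0$ and $a_1$ have deterministic rewards $0$ and $1$. Put $\tau=1/4+\Delta$. Costs are Bernoulli, with means
\[
c(x,a_0)=\tfrac14,\qquad c(x,a_1)=\tfrac14+2\Delta+h(x).
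\]
The function $h$ ranges over a convex class that contains $0$ and satisfies $\|h\|_\infty\le u$. Here $u=c_1\min\{u_T,\Delta\}$, and $c_1\in(0,1]$ is a small constant depending on $p$. Thus $H(u)\ge c_1^{-p}H(u_T)$. The entropy bound needs checking only at radii $v<u$, since one ball suffices otherwise.

Let $\PP_h$ be the law of the run, including the learner's randomness. For $b=1/4+2\Delta$, we have $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))\le6(a-b)^2$. The chain rule gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(\PP_h\|\PP_0)\le6T\,\EE_Xh(X)^2 .
\end{equation}
The optimal probability of $a_1$ is $\Delta/(2\Delta+h(x))$, which is also the largest feasible one. Define
\[
\bar\pi(x)=\frac1T\sum_{t\le T}\pi_t(a_1\mid x),\qquad U(x)=\min\{u,\ \Delta/\bar\pi(x)-2\Delta\},
\]
with $U(x)=u$ if $\bar\pi(x)=0$. On a feasible run, $U\ge h$ everywhere and $\bar\pi\le\Delta/(2\Delta+U)$. Consequently,
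\begin{equation}\label{eq:loose}
\Reg(T)\ge T\,\EE_X\Bigl[\frac\Delta{2\Delta+h(X)}-\frac\Delta{2\Delta+U(X)}\Bigr]\ge\frac T{9\Delta}\EE_X[U(X)-h(X)].
\end{equation}
It suffices to find $h$ under which, with probability at least $1/2$, the run is feasible and $\EE_X[U-h]\ge u/3$.

\emph{The cube, for $p\le1/2$.}
Let $d=\max\{64,\lceil20u\sqrt T\rceil\}$. By \eqref{eq:critical}, $d\le64H(u_T)$. Let $Q_x$ be the uniform law $\mu$ on $\{\pm1\}^d$. Use the functions $h_\theta(x)=(u/d)\ip\theta x$ with $\theta\in[-1,1]^d$. A grid with $\lceil u/v\rceil$ points per coordinate shows that the entropy at radius $v<u$ is at most
\[
d\log(2u/v)\le(2d/p)(u/v)^p .
\]
For small $c_1$, this is at most $H(u)(u/v)^p=H(v)$.

Draw $\theta\sim\mu$ and run the algorithm under $h_\theta$. Let $S=\{s\in\{\pm1\}^d:h_s\le U\}$, and consider the event $\mathcal B=\{\theta\in S,\ \mu(S)\le e^{-d/8}\}$. Under $\mu\otimes\PP_0$, its probability is at most $e^{-d/8}$. By \eqref{eq:kl}, the true joint law has divergence at most $6Tu^2/d$ from $\mu\otimes\PP_0$. The data-processing inequality gives
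\[
\PP(\mathcal B)\le\frac{6Tu^2/d+\log2}{d/8}\le\frac14 .
\]
Feasibility implies $\theta\in S$. Hence, for some fixed $\theta$, with probability at least $1/2$ the run is feasible and $\mu(S)>e^{-d/8}$.

Let $\operatorname{dist}$ denote Hamming distance. McDiarmid's inequality gives $\mu(S)\le\exp(-2(\EE_X\operatorname{dist}(X,S))^2/d)$. On the preceding event, it follows that $\EE_X\operatorname{dist}(X,S)\le d/4$. Since $U(x)\ge\max_{s\in S}h_s(x)=u(1-2\operatorname{dist}(x,S)/d)$ and $\EE_Xh_\theta=0$, we get $\EE_X[U-h_\theta]\ge u/2$.

\emph{The simplex, for $p>1/2$.}
Let $k=\lceil200Tu^2\rceil\le200T$, and let $Q_x$ be uniform on $\{1,\dots,k\}$. Use all $h\ge0$ with $\sum_xh(x)\le u$. For $v<u$, put $s=\lfloor u/v\rfloor$. Rounding each value down to a multiple of $v$ gives a cover with $\binom{k+s}s$ centers.

Suppose $p<1$. The logarithm of this number is at most $s\log(2ek/s)$ if $s\le k$, and at most $k\log(2es/k)$ if $s>k$. Both are at most $C_pk^{1-p}s^p$. By \eqref{eq:critical}, $k^{1-p}\le201H(u_T)$. Suppose instead that $p\ge1$. The logarithm is then at most $s\log(k+1)\le9s^p\log T=9s^pH(u_T)$. In both cases, for small $c_1$ the entropy is at most $H(u)s^p\le H(v)$.

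For a context $j$, let $h_j=u\mathbf 1_{\{j\}}$. By \eqref{eq:kl} and Pinsker's inequality, the total variation distance between $\PP_{h_j}$ and $\PP_0$ is at most $\sqrt{3Tu^2/k}\le1/8$. Under $h_j$, feasibility forces $U(j)=u$. Hence $\PP_0(U(j)<u)\le1/4$. By Markov's inequality, $U<u$ on at least two thirds of the contexts with $\PP_0$-probability at most $3/8$. With $\PP_0$-probability at least $1/2$, the run is therefore feasible, $U\ge0$, and $U=u$ on at least a third of the contexts. This gives $\EE_XU\ge u/3$.
\end{proof}

\section{Proof of the Guarantee at Most Contexts}\label{app:ext}
The term $m_0^2$ in the budget of Proposition~\ref{prop:band} comes from testing every direction in the first block. For validity at a single point, one direction suffices.

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
In this proof, let $u_T$ solve $Tu_T^2=H(u_T)^{1/(1-p)}$. Then $Tu_T=(DT)^{1/(2-p)}$, and again $Tu_T^2\ge1$. Put $\rho=\alpha\delta/(4KT^2)$ and $\ell=\log(3/\rho)$, and use this $\rho$ in $\bar\Lambda$.

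\emph{A pointwise band.}
If $\sigma=\omega_Tu_T>1$, use the trivial band. Otherwise $D\le T$, and we rescale the factorization as in case (a) of Property~\ref{prop:budget}. Follow the proof of Proposition~\ref{prop:band} with $J=0$ and $m_0=\lceil(2H(u_T))^{1/(1-p)}\rceil$, making one change. Let $B_0$ consist of the first $m_0$ columns of $B$. To define $\hat c(z)$, replace $S_{\rm head}$ by the singleton $\{E^\top v_z\}$, where
\[
v_z=B_0G_0^{-1}\tilde\phi_0/\varrho_0(z),
\]
and $v_z=0$ if $\varrho_0(z)=0$. Then $|v_z|\le1$, and \eqref{eq:tests} gives
\[
|\ip{\psi^0}{\tilde\phi}|=\varrho_0(z)\,|\ip{v_z}{B\psi}|\le C\sqrt\ell\,\varrho_0(z).
\]
This was the only use of $S_{\rm head}$, so we may take $r_0=C\sqrt\ell$. For each fixed $z$, the inequality $|\hat c(z)-c^*(z)|\le w(z)$ now fails with probability at most $\rho$. Step~4 gives
\[
\Lambda\lesssim\ell\sigma^2T+\ell m_0\log T\lesssim_p\ell^9Tu_T^2 .
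\]

\emph{Regret.}
Let $\cX_0$ be the set of contexts at which all bands used in the run are valid for all actions. The conditioning in Lemma~\ref{lem:valid} and Fubini's theorem give $\EE\,Q_x(\cX\setminus\cX_0)\le KT^2\rho$. By Markov's inequality, $Q_x(\cX_0)\ge1-\alpha$ with probability at least $1-\delta/4$. Lemma~\ref{lem:invariant} holds at every $x\in\cX_0$, so the run is then $\alpha$-feasible.

Lemma~\ref{lem:count} and the two reward events do not use band validity. Fix a run on which all four events hold. Repeat the deterministic part of the proof of Proposition~\ref{prop:reduction} for policies feasible on $\cX_0$, with every context integral restricted to $\cX_0$. That argument uses only Lemma~\ref{lem:invariant}, upper bounds on integrals of nonnegative functions, and total mass at most one. It therefore gives the same bound. The remaining contexts add at most $\alpha T\le1$ to the regret.

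\emph{Lower bound.}
The simplex construction of Appendix~\ref{app:lower} works for every $p<1$ with the present $u_T$, because $k^{1-p}\le201H(u_T)$ still holds. Each of its contexts has mass at least $1/(200T)>\alpha$. On that instance, $\alpha$-feasibility is the same as feasibility.
\end{proof}

\end{document}
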